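# Persuasion with Coarse Quantum Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-level quantum system has only $d$ perfectly distinguishable states, and a sender and an uninformed receiver with common interests gain nothing by using it in place of $d$ classical messages. We show that it can be worth more to a sender who wants to persuade. In finite games with nonnegative sender payoffs, its value is at most $\bigl(1+\sqrt{(d-1)/(k-1)}\bigr)^2$ times the value of $k\ge2$ classical messages. The bound is asymptotically exact when $d$ and $k$ grow in any fixed proportion, so at equal capacity the best universal factor is four. For a qubit, the sharp factors against two, three and four messages are $2$, $1+1/\sqrt3$ and $1$. Shared entanglement multiplies the value of $k$ messages by at most $k$, and this factor is sharp against any fixed number $m\ge 2$ of unassisted messages. Finally, we solve belief-threshold games in which the $d$ most likely states are equally likely and the threshold is at most $1-1/d$. In these games, a quantum message replaces the classical last-mile jump in value with a continuous curve.

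## 1 Introduction

A rating scale with $k$ grades limits an expert in two ways. She can make at most $k$ statements that the decision maker can tell apart. She can also move his beliefs in at most $k-1$ independent directions. Aybas and Turkel (2019) impose the first limit on the persuasion model of Kamenica and Gentzkow (2011), and their compress-then-concavify theorem shows that it is equivalent to the second.

The two limits come apart when the message is a quantum system. A $d$-level system has only $d$ perfectly distinguishable states, but it can move beliefs in $d^2-1$ directions. Is it worth $d$ messages, or $d^2$?

Under common interests the answer is exactly $d$ (Frenkel and Weiner, 2015). Under conflicting interests a new force appears. The receiver has to choose one way of reading the message, and he loses whatever the other readings would have told him. The sender can exploit this to make him obey more than $d$ different recommendations.

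This paper measures that advantage. Throughout, games are finite and the sender's interim payoff is nonnegative.

**Exact replication.** The value of a $d$-level message lies between the values of $d$ and $d^2$ classical messages. Matching it exactly in every game takes all $d^2$.

**Value of a quantum message.** Our main result shows that order $d$ messages are enough to match it approximately. The quantum value is at most $\bigl(1+\sqrt{(d-1)/(k-1)}\bigr)^2$ times the value of $k\ge 2$ messages, and this curve is asymptotically exact at every fixed ratio $k/d$. Making a $k$-message language quantum can therefore almost quadruple the sender's payoff when $k$ is large, and it can never do more. For a qubit we find the exact factor against every $k\ge2$.

**Value of entanglement.** Suppose instead that the $k$ messages stay classical, but the players share an entangled system prepared before the state is drawn. Shared randomness would be worthless to the sender. Entanglement can multiply her payoff by almost $k$, and by no more than $k$. No fixed enlargement of the classical language reduces this worst-case factor.

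**Belief-threshold games.** The advantage already appears in the belief-threshold games of Aybas and Turkel. With five equally likely states and threshold $3/7$, a bit persuades with probability $7/15$ and a qubit with probability $9/15$. We obtain a closed form whenever the $d$ most likely states are equally likely and the threshold is at most $1-1/d$. Within this class, the quantum message helps exactly when the sender is one classical message short of eliminating the default action.

**Relationship to the literature.** Dughmi, Kempe and Qiang (2016), Aybas and Turkel (2019), and Gradwohl et al. (2022) compare classical message spaces of different sizes. Le Treust and Tomala (2019) study repeated use of a noisy classical channel. Classical comparisons cannot yield our constant, since the loss in passing from $d^2$ messages to $d$ can be a factor of order $d$. Danilov and Lambert-Mogiliansky (2018) study persuasion when the uncertainty itself is quantum. Here states, beliefs and actions are classical, and only the means of communication changes.

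In quantum information, the benchmarks are the bound of Holevo (1973a) and its strengthening by Frenkel and Weiner (2015): any channel obtained from a $d$-level system is a mixture of $d$-message classical channels. Frenkel and Weiner (2022) show that one bit assisted by a maximally entangled state is a mixture of four-message channels. We show that neither comparison carries over to persuasion values. Cubitt et al. (2011) obtain an unbounded simulation cost with general non-signaling resources.

Patra et al. (2024) find qubit advantages in cooperative tasks when shared randomness is limited. Our gaps persist with unlimited shared randomness. Patra, Mukherjee and Pan (2026) study another cooperative task, and Wang, Scarpa and Winter (2026) study quantum advice in Bayesian games. We know of no earlier bound on the value of a quantum message in persuasion.

Several tools are borrowed. The reduction to $d^2$ outcomes follows Davies (1978). The main upper bound adapts the barrier method of Batson, Spielman and Srivastava (2012), with the sender's payoff replacing their lower barrier. The lower bound uses spectral concentration in the manner of Guionnet and Zeitouni (2000). Aubrun and Lancien (2016) also sparsify measurements, with the different aim of preserving distinguishability norms.

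## 2 The Model

**Primitives.** The state space $\Omega$ and action space $A$ are finite, and the prior $\mu_0$ has full support. Payoffs are $u^S,u^R:A\times\Omega\to\mathbb R$. Let $\hat u^S(\mu)$ be the sender's expected payoff when the receiver best responds to belief $\mu$ and resolves ties in her favor. We assume $\hat u^S\ge0$. This includes the normalization $\min\hat u^S=0$ of Aybas and Turkel. As in their paper, $V(k,\mu_0)$ is the sender's value with $k$ classical messages.

**Quantum messages.** Write $X\preceq Y$ when $Y-X$ is positive semidefinite. A *density matrix* is a complex matrix $\rho\succeq0$ with trace one. A *measurement* is a finite family $E_i\succeq0$ with $\sum_iE_i=I$. Applied to $\rho$, it returns $i$ with probability $\operatorname{tr}(\rho E_i)$. We call it *rank-one* if every $E_i$ has rank one.

**Timing and strategies.** The sender commits to an *experiment* $(\rho_\omega)_{\omega\in\Omega}$, a family of $d\times d$ density matrices. In state $\omega$ the receiver obtains $\rho_\omega$. He chooses a measurement $(E_a)_{a\in A}$, whose outcome is his action, to maximize

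$$\sum_{\omega,a}\mu_0(\omega)\operatorname{tr}(\rho_\omega E_a)\,u^R(a,\omega).$$

Among optimal measurements he picks one that the sender likes best. Let $Q(d,\mu_0)$ be the supremum of her payoff over experiments. We take $d,k\ge2$ and drop $\mu_0$ from the notation.

**Shared entanglement.** In the second model, each player holds one part of a finite-dimensional quantum system, whose joint state the sender chooses publicly before $\omega$ is drawn. For each $\omega$, she commits to a $k$-outcome measurement of her part, and she reports its outcome. The report and the receiver's part together form a block-diagonal density matrix $\rho_\omega=\zeta_1^\omega\oplus\dots\oplus\zeta_k^\omega$, which he measures as above. Let $Q^*(k)$ be the sender's value.

We use two standard facts about this model. First, $\sum_j\zeta_j^\omega$ is a density matrix $\zeta$ that does not depend on $\omega$. Second, with a maximally entangled state on $\mathbb C^D\otimes\mathbb C^D$, the sender can produce $\zeta_j^\omega=F_j/D$ for any measurement $(F_1,\dots,F_k)$ on $\mathbb C^D$, by measuring its transpose.

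## 3 The Geometry of Quantum Persuasion

**Posteriors.** Fix an experiment and let $\bar\rho=\sum_\omega\mu_0(\omega)\rho_\omega$. For $E\succeq0$ define

$$\tau(E)=\operatorname{tr}(\bar\rho E),\qquad \mu_E(\omega)=\frac{\mu_0(\omega)\operatorname{tr}(\rho_\omega E)}{\tau(E)},\qquad w(E)=\tau(E)\,\hat u^S(\mu_E),$$

with $w(E)=0$ if $\tau(E)=0$. These are the probability of outcome $E$, its posterior, and its contribution to the sender's payoff. Rescaling $E$ leaves the posterior unchanged, so $w(sE)=sw(E)$ for $s\ge0$. A classical sender can therefore imitate a few outcomes and send each of them more often.

**Lemma 1.** *Fix an experiment of any finite dimension, and let $U$ be the sender's payoff from it.*

1. *Some rank-one measurement $(E_i)$ satisfies $U\le\sum_iw(E_i)$.*
2. *If $E_1,\dots,E_r\succeq0$ and $\sum_i\operatorname{tr}(\rho_\omega E_i)\le1$ for all $\omega$, then $\sum_iw(E_i)\le V(r+1)$. If equality holds for all $\omega$, then $\sum_iw(E_i)\le V(r)$.*
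3. *If $\rho_\omega\preceq\Lambda$ for all $\omega$, then $U\le(\operatorname{tr}\Lambda)\,V(2)$.*

The posteriors $\mu_E$ lie in a slice of the simplex of dimension at most $d^2-1$. This leads to a first comparison.

**Proposition 1.** $V(d)\le Q(d)\le V(d^2)$.

**Example: five products.** A buyer faces five products, exactly one of which suits him, and each is equally likely to be that one. He buys a product only if it suits him with probability at least $3/7$. The seller wants any sale. By Theorem 2 of Aybas and Turkel, $V(2)=7/15$.

Now give the seller a qubit, so that $d=2$. In states 1 and 2 she sends the projections onto $(\sqrt{3/7},\pm\sqrt{4/7})$. In the other states she sends $\operatorname{diag}(5/7,2/7)$. Then $\bar\rho=\operatorname{diag}(3/5,2/5)$, and $\frac15\rho_\omega\preceq\frac37\bar\rho$ for every $\omega$. No measurement can push any posterior probability above $3/7$, so the buyer cannot earn a positive surplus. Consider the measurement

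$$E_{1}=\tfrac12v_+v_+^*,\qquad E_{2}=\tfrac12v_-v_-^*,\qquad E_0=\operatorname{diag}(2/3,0),\qquad\text{where } v_\pm=(1/\sqrt3,\pm1).$$

Outcome $i\in\{1,2\}$ has probability $3/10$ and gives state $i$ posterior probability exactly $3/7$. Buying product $i$ after outcome $i$ is therefore optimal, and a sale occurs with probability $9/15$.

A bit and a shared random variable could reproduce this joint distribution of states and actions, by Frenkel and Weiner (2015). But the buyer would have to see the random variable to decode the bit, and he would then sometimes disobey. Conditional on any public randomness, a sender with $k$ messages earns at most $V(k)$.

## 4 Value of Quantum Capacity

Let $\gamma(d,k)$ be the smallest constant such that $Q(d)\le\gamma(d,k)V(k)$ in all finite games with $\hat u^S\ge0$.

**Value of a quantum message.** Proposition 1 and the scaling bound of Aybas and Turkel give $\gamma(d,d)\le d(d+1)$. In fact $\gamma(d,d)$ is bounded.

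**Theorem 1.** *For all $d,k\ge2$,*

$$\gamma(d,k)\le\left(1+\sqrt{\frac{d-1}{k-1}}\right)^2 .$$

*If $d\to\infty$ and $k/d\to\alpha\in(0,\infty)$, then $\gamma(d,k)\to(1+\alpha^{-1/2})^2$.*

**Corollary 1.** *In every finite game with $\hat u^S\ge0$,*

$$V(k)\le Q(k)\le4V(k),$$

*and no constant below $4$ works for all $k$. Moreover, for $\varepsilon\in(0,1)$, we have $V(k)\ge(1-\varepsilon)Q(d)$ whenever $k-1\ge4(d-1)/\varepsilon^2$.*

For the upper bound, the classical sender selects $k-1$ outcomes of the receiver's measurement and pools the remaining probability into one last message. Bayes plausibility imposes one constraint for each state. All of them follow from the single inequality $\sum_is_iE_i\preceq I$, which is why the size of the game does not enter. She selects outcomes one at a time, weighing the payoff of each against its effect on the top of the spectrum.

For the lower bound, we show that no selection from a random measurement does asymptotically better. We then build a game that rewards the sender only near the posteriors of that measurement. In this game her payoff is state independent and takes the values $0$ and $1$. Every optimal measurement gives her $1$, so the gap does not depend on tie-breaking.

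**Exact constants.** Several cases can be settled without taking limits.

**Proposition 2.** *For all $d,k\ge2$, we have $\gamma(d,k)=1$ if and only if $k\ge d^2$. Moreover, $\gamma(d,2)=d$ and $\gamma(2,3)=1+1/\sqrt3$.*

Thus matching $q$ qubits exactly in every game takes $2q$ bits, while matching a $1-\varepsilon$ share of their value takes at most $q+2\log_2(1/\varepsilon)+O(1)$ bits. The dimension of the belief slice governs exact replication. The number of distinguishable messages governs approximate replication.

**Value of entanglement.** With entanglement, the receiver's system can have arbitrarily high dimension, although only $k$ messages are sent.

**Theorem 2.** *In every finite game with $\hat u^S\ge0$,*

$$Q^*(k)\le kV(2)\le kV(k).$$

*Conversely, for all $k,m\ge2$ and $\varepsilon>0$, there is a finite game with state-independent sender payoffs in $\{0,1\}$ such that*

$$Q^*(k)=1\qquad\text{and}\qquad V(m)\le\frac1k+\varepsilon .$$

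*A maximally entangled state attains this value of $Q^*(k)$.*

The game depends on $m$. For instance, in some game a pass/fail report backed by entanglement is worth almost twice as much as a scale with a million grades. Under common interests, four grades always match a pass/fail report backed by a maximally entangled state (Frenkel and Weiner, 2022).

## 5 Belief-Threshold Games

The games that make these bounds sharp are built for that purpose. We now turn to the class solved by Aybas and Turkel.

There are states $\omega_1,\dots,\omega_n$ with prior probabilities $p_1\ge\dots\ge p_n$, and a threshold $T\in(0,1)$. The default action $a_0$ gives both players $0$. For $i\ge1$, action $a_i$ gives the sender $1$. It gives the receiver $1/T-1$ in state $\omega_i$ and $-1$ otherwise. Put $\theta=T/p_1$. When $p_1=\dots=p_d$, their Theorem 2 reads

$$V(d)=1\ \text{ if }\theta\le d,\qquad V(d)=\frac{d-1}{\theta}\ \text{ if }\theta>d. \tag{1}$$

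Define

$$q_d(\theta)=\begin{cases}1,&\theta\le d,\\[4pt] \dfrac{\bigl(\sqrt{d(\theta-1)}-\sqrt{\theta-d}\bigr)^2}{(d-1)\theta},&d<\theta<d+1,\\[10pt] \dfrac{d-1}{\theta},&\theta\ge d+1.\end{cases}$$

**Theorem 3.** *In every belief-threshold game, $Q(d)\le q_d(\theta)$. If $p_1=\dots=p_d$ and $T\le1-1/d$, then $Q(d)=q_d(\theta)$, and $Q(d)>V(d)$ exactly when $d<\theta<d+1$.*

**The last mile.** The classical value jumps at $\theta=d$. Once the default is unavoidable, it occupies an entire message. In contrast, $q_d$ is continuous. In the middle regime, the optimal experiment that we construct induces $d$ risky actions as well as the default, and the default takes up only part of one dimension.

As $\theta\downarrow d$, the ratio $Q(d)/V(d)$ tends to $d/(d-1)$. For a qubit this limit equals $\gamma(2,2)=2$. Threshold games therefore approach the largest advantage that a qubit can have over a bit in any finite game with $\hat u^S\ge0$.

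## 6 Conclusion

In finite games with nonnegative sender payoffs, the best universal bound on the gain from making $k$ messages quantum is a factor of four. The best bound on the gain from backing them with entanglement is a factor of $k$. Hence a rule that caps the number of distinguishable reports does not by itself determine how persuasive a sender can be.

We have not determined $\gamma(d,k)$ exactly for $d\ge3$ and $3\le k<d^2$. Nor have we found the quantum value of threshold games for general priors and thresholds.

## Appendix A Proofs

### A.1 Geometry of Quantum Persuasion

**Proof of Lemma 1.** (1) Split each $E_a$ in the receiver's chosen measurement into rank-one pieces. At the posterior of any piece with positive probability, $a$ is a best response. Otherwise he would gain by reassigning that piece to another action. The sender's payoff from $a$ at this posterior is therefore at most $\hat u^S$. Sum over the pieces.

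(2) In state $\omega$, send message $i$ with probability $\operatorname{tr}(\rho_\omega E_i)$, and send a residual message otherwise. Message $i$ contributes $w(E_i)$. The residual message contributes a nonnegative amount, and under equality it is never sent.

(3) Take $(E_i)$ from part 1 and let $c_i=\operatorname{tr}(\Lambda E_i)$. If $c_i>0$, part 2 applied to $E_i/c_i$ gives $w(E_i)\le c_iV(2)$. If $c_i=0$, then $w(E_i)=0$. Finally, $\sum_ic_i=\operatorname{tr}\Lambda$. ∎

**Proof of Proposition 1.** Encode a classical experiment $\pi$ as $\rho_\omega=\operatorname{diag}\pi(\cdot\mid\omega)$. A measurement then acts as the mixed strategy that plays $a$ with probability $(E_a)_{jj}$ after message $j$, and every mixed strategy arises in this way. Hence $V(d)\le Q(d)$.

For the other inequality, take $(E_i)$ from Lemma 1(1). Maximize $\sum_is_iw(E_i)$ over the polytope $\{s\ge0:\sum_is_iE_i=I\}$, which contains $(1,\dots,1)$. It is defined by $d^2$ real equations, so an optimal vertex has at most $d^2$ nonzero entries. Thus the measurement in Lemma 1(1) can be chosen with at most $d^2$ outcomes. Apply the equality case of Lemma 1(2). ∎

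### A.2 The Upper Bound

**Lemma 2.** *Let $(E_i)$ be a rank-one measurement on $\mathbb C^d$, let $w_i\ge0$ have sum $W$, and let $r\ge1$ be an integer. Put $\beta=\sqrt{(d-1)/r}$. There is $s\ge0$ with at most $r$ nonzero entries such that*

$$\sum_is_iE_i\preceq I\qquad\text{and}\qquad\sum_is_iw_i\ge\frac{W}{(1+\beta)^2}.$$

**Proof.** Write $E_i=v_iv_i^*$ and $u_t=d/\beta+t$. For $t=0,\dots,r$ we construct weights with at most $t$ nonzero entries such that $B=\sum_is_iE_i$ satisfies

$$B\prec u_tI,\qquad\operatorname{tr}(u_tI-B)^{-1}=\beta,\qquad\sum_is_iw_i\ge\frac{tW}{1+\beta}. \tag{2}$$

At $t=0$, take $s=0$. Suppose (2) holds at $t$, and let $R=(u_{t+1}I-B)^{-1}$. Then

$$\eta:=\beta-\operatorname{tr}R=\operatorname{tr}\bigl((u_tI-B)^{-1}R\bigr)\ge\operatorname{tr}R^2>0.$$

Put $c_i=v_i^*R^2v_i/\eta+v_i^*Rv_i>0$. Since $\sum_iv_iv_i^*=I$,

$$\sum_ic_i=\frac{\operatorname{tr}R^2}{\eta}+\operatorname{tr}R\le1+\beta .$$

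Some $i$ therefore has $w_i/c_i\ge W/(1+\beta)$. Increase $s_i$ by $1/c_i$, and call the new matrix $B'$. Because $v_i^*Rv_i<c_i$, we have $B'\prec u_{t+1}I$. The Sherman–Morrison formula gives

$$\operatorname{tr}(u_{t+1}I-B')^{-1}=\operatorname{tr}R+\frac{v_i^*R^2v_i}{c_i-v_i^*Rv_i}=\operatorname{tr}R+\eta=\beta .$$

This proves (2) at $t+1$.

At $t=r$, each eigenvalue $\lambda$ of $B$ satisfies $1/(u_r-\lambda)\le\beta$. Hence $\lambda\le(d-1)/\beta+r=r(1+\beta)$. Divide the weights by $r(1+\beta)$. ∎

**Proof of the inequality in Theorem 1.** Take the measurement from Lemma 1(1). Apply Lemma 2 with $w_i=w(E_i)$ and $r=k-1$. Then apply Lemma 1(2) to the nonzero matrices $s_iE_i$. ∎

### A.3 From Measurements to Games

All our lower bounds on the worst-case advantage use the following construction.

**Lemma 3.** *Fix $\Omega$, $\mu_0$ and an experiment with $\bar\rho\succ0$. Let $(E_i)$ be a rank-one measurement such that the range of each $E_i$ is the kernel of some $\rho_{\omega_i}$. Call the posteriors $\mu_{E_i}$ targets. Let $C_k$ be the largest probability of targets under a Bayes plausible distribution with at most $k$ posteriors.*

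*For every $k$ and $\varepsilon>0$, there is a finite game with state-independent sender payoffs in $\{0,1\}$ such that every optimal measurement of this experiment gives the sender $1$, while $V(k)\le C_k+\varepsilon$.*

**Proof.** The maximum $C_k$ exists by compactness and upper semicontinuity. The set of reachable posteriors, $K=\{\mu_E:E\succeq0,\ \tau(E)=1\}$, is compact and convex. Choose affine functions $h_1,h_2,\dots$ on $\Delta(\Omega)$ with $K=\bigcap_l\{h_l\le0\}$. By the kernel assumption, $\mu_{E_i}$ is the only $\mu\in K$ with $\mu(\omega_i)=0$.

Any affine function of beliefs is the expected payoff of some action. For each integer $t\ge1$, define a game as follows.

| Action | Receiver's payoff at $\mu$ | Sender's payoff |
|---|---|---|
| default | $0$ | $0$ |
| $b_l$, for $l\le t$ | $t\,h_l(\mu)$ | $0$ |
| $a_i$, for each $i$ | $1/t-\mu(\omega_i)$ | $1$ |

All reachable posteriors lie in $K$. The receiver's payoff from any measurement is thus at most $1/t$ times the sender's payoff. Assigning $E_i$ to $a_i$ gives him exactly $1/t$. Every optimal measurement therefore gives the sender $1$.

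Let $V_t(k)$ be the classical value of this game, and choose optimal weights and posteriors for each $t$. Pass to a subsequence that realizes $\limsup_tV_t(k)$ and along which the weights and posteriors converge. We may also assume that each of the $k$ messages either always induces the same $a_i$ or always gives the sender $0$.

If posteriors $\nu^t\to\nu$ induce $a_i$, then $\nu^t(\omega_i)\le1/t$, and $h_l(\nu^t)\le1/t^2$ for $l\le t$. Hence $\nu\in K$ and $\nu(\omega_i)=0$, so $\nu$ is a target. The limiting distribution is Bayes plausible, which gives $\limsup_tV_t(k)\le C_k$. Take $t$ large. ∎

**Lemma 4.** *Let $(E_i)$ be a rank-one measurement on $\mathbb C^d$, and let $0<\delta<1/2$. There are a prior and a $d$-level experiment that satisfy the hypotheses of Lemma 3 and have the following property. For any Bayes plausible distribution with $r$ targets in its support, there is $M=\sum_is_iE_i$, with $s\ge0$ having $r$ nonzero entries, such that:*

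1. *the probability of targets is $\operatorname{tr}M/d$;*
2. *$M\preceq I/(1-2\delta)$;*
3. *$M=I$ if the probability of targets is one.*

**Proof.** Let $\mathcal N$ be a finite $\delta$-net of the unit sphere that contains a vector in the range of each $E_i$. For Hermitian $X$ and unit vectors $x,\psi$, we have $|x^*Xx-\psi^*X\psi|\le2|x-\psi|\,\|X\|$. Hence

$$(1-2\delta)\|X\|\le\max_{\psi\in\mathcal N}|\psi^*X\psi|. \tag{3}$$

Let $\Omega=\mathcal N\times\{+,-\}$. Draw $\psi$ uniformly, and independently draw the sign $+$ with probability $1/d$. Set

$$\rho_{\psi,+}=\psi\psi^*,\qquad\rho_{\psi,-}=\frac{I-\psi\psi^*}{d-1}.$$

Then $\bar\rho=I/d$, and the states with sign $-$ supply the required kernels.

For each target in the support, choose one index $i$ that generates it and write its probability as $s_i\tau(E_i)$. This gives part 1. Bayes plausibility at $(\psi,+)$ gives $\psi^*M\psi\le1$, with equality if targets have probability one. Parts 2 and 3 follow by applying (3) to $M$ and to $M-I$. ∎

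### A.4 Asymptotic Sharpness

We use three standard facts.

- If $\Phi$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}\Phi\le L^2$ and $\Pr(\Phi\le\mathbb E\Phi-t)\le e^{-t^2/(2L^2)}$ (Boucheron, Lugosi and Massart, 2013).
- For $N\ge d$, all singular values of a standard Gaussian $N\times d$ matrix lie within $\sqrt d+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012).
- If the $g_i$ are independent centered Gaussian vectors with covariance $I_d/d$ and $k/d\to\alpha$, then the spectral distribution of $\sum_{i\le k}g_ig_i^*$ converges weakly in probability to a law whose support has upper endpoint $(1+\sqrt\alpha)^2$ (Marchenko and Pastur, 1967).

**Lemma 5.** *Let $d\to\infty$ and $k/d\to\alpha\in(0,\infty)$. Put $\lambda=(1+\sqrt\alpha)^2$ and fix $\eta>0$. Draw $N=d^2$ independent centered Gaussian vectors $g_i\in\mathbb R^d$ with covariance $I/d$. With probability tending to one, every $x\in\mathbb R^N_+$ with at most $k$ nonzero entries and $\sum_ix_ig_ig_i^*\preceq I$ satisfies $\sum_ix_i\le k(1/\lambda+2\eta)$.*

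**Proof.** *Step 1: discretization.* Chi-square tail bounds give $\max_i\bigl||g_i|^2-1\bigr|\to0$ in probability. We may therefore assume that every feasible $x$ has entries at most $2$. Round a violating $x$ down to multiples of $\eta$. The result is feasible, is supported in a set of size $k$, and has sum at least $k(1/\lambda+\eta)$. There are at most $N^k(1+2/\eta)^k=e^{O(d\log d)}$ candidates for this rounded vector. It suffices to show that each is feasible with probability at most $e^{-c'd^2}$, for a common $c'>0$.

*Step 2: a convex measure of infeasibility.* Fix a candidate $x$, and relabel so that its support lies in $\{1,\dots,k\}$. Let $f(t)=(\sqrt t-1)_+^2$. Its derivative is $(1-t^{-1/2})_+$, so $f$ is convex and nondecreasing. Define

$$\Phi_x=\Bigl(\operatorname{tr}f\Bigl(\sum_{i\le k}x_ig_ig_i^*\Bigr)\Bigr)^{1/2}.$$

Then $x$ is feasible exactly when $\Phi_x=0$. The map $X\mapsto\operatorname{tr}f(X)$ is convex, so $\mathbb E\Phi_x^2$ is a convex and symmetric function of $(x_1,\dots,x_k)$. Averaging over permutations and using monotonicity,

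$$\mathbb E\Phi_x^2\ge\mathbb E\operatorname{tr}f\Bigl((1/\lambda+\eta)\sum_{i\le k}g_ig_i^*\Bigr)\ge cd$$

for large $d$, where $c>0$ does not depend on $x$. The last inequality holds because the limiting spectrum of the rescaled matrix extends to $1+\eta\lambda>1$.

*Step 3: concentration.* The quantity $\Phi_x$ is the Frobenius distance from the matrix with columns $\sqrt{x_i}\,g_i$ to the unit ball of the operator norm. It is therefore a $\sqrt{2/d}$-Lipschitz function of the standard Gaussian vectors $\sqrt d\,g_i$. The variance bound gives $(\mathbb E\Phi_x)^2\ge cd/2$ for large $d$. Hence $\Pr(\Phi_x=0)\le e^{-cd^2/8}$. ∎

**Proof of the limit in Theorem 1.** Let $\Sigma=\sum_{i\le N}g_ig_i^*$ have extreme eigenvalues $\sigma_-\le\sigma_+$. For each large $d$, fix a realization for which the conclusion of Lemma 5 holds, $\sigma_+/\sigma_-=1+o(1)$, and $\max_i|g_i|^2=1+o(1)$. The matrices $E_i=\Sigma^{-1/2}g_ig_i^*\Sigma^{-1/2}$ form a rank-one measurement.

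Apply Lemma 4 to this measurement and to a distribution with at most $k$ posteriors. By part 2, the weights $x_i=(1-2\delta)s_i/\sigma_+$ satisfy $\sum_ix_ig_ig_i^*\preceq I$. Also $\operatorname{tr}E_i\le|g_i|^2/\sigma_-$. Part 1 and Lemma 5 now give

$$C_k\le\frac{1+o(1)}{1-2\delta}\cdot\frac kd\Bigl(\frac1\lambda+2\eta\Bigr).$$

Lemma 3 gives $\gamma(d,k)\ge1/C_k$. Let $d\to\infty$, and then let $\delta,\eta\to0$. We obtain $\liminf\gamma(d,k)\ge\lambda/\alpha=(1+\alpha^{-1/2})^2$, which matches the upper bound. ∎

**Proof of Corollary 1.** For the first claim, use Proposition 1 and set $d=k$ in Theorem 1. For the second, use $(1+\varepsilon/2)^{-2}\ge1-\varepsilon$. ∎

### A.5 Exact Constants

**Proof of Proposition 2.** *Step 1: exact replication.* Constant payoffs show that $\gamma\ge1$, so Proposition 1 gives $\gamma(d,k)=1$ for $k\ge d^2$.

Now let $k<d^2$. Choose rank-one projections $P_1,\dots,P_{d^2}$ that form a basis of the Hermitian matrices. Their sum $\Sigma$ is positive definite, and the matrices $E_i=\Sigma^{-1/2}P_i\Sigma^{-1/2}$ form a linearly independent measurement. Apply Lemma 4. By independence, $M=I$ requires all $d^2$ weights to be nonzero. Hence $C_k<1$, and Lemma 3 gives $\gamma(d,k)>1$. Note also that a distribution with at most $k$ posteriors then contains at most $k-1$ targets.

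*Step 2: two messages.* For $k=2$, the matrix $M$ in Step 1 has rank at most one. Thus $C_2\le1/(d(1-2\delta))$, and letting $\delta\to0$ gives $\gamma(d,2)\ge d$. Lemma 1(3) with $\Lambda=I$ gives the reverse inequality.

*Step 3: lower bound on $\gamma(2,3)$.* A rank-one qubit measurement has the form $E_i=\pi_i(I+n_i\cdot\boldsymbol\sigma)$. Here $\boldsymbol\sigma$ is the vector of Pauli matrices, the $n_i\in\mathbb R^3$ are unit vectors, and the weights $\pi_i>0$ satisfy $\sum_i\pi_i=1$ and $\sum_i\pi_in_i=0$. For any $y\in\mathbb R^3$, the matrix $I+y\cdot\boldsymbol\sigma$ has eigenvalues $1\pm|y|$.

Let the $n_i$ be the vertices of a regular tetrahedron, with $\pi_i=1/4$. The four $E_i$ are linearly independent, so as in Step 1, $M$ involves at most two of them. Every point on an edge of the tetrahedron has norm at least $1/\sqrt3$. Therefore $\|M\|\ge(1+1/\sqrt3)\operatorname{tr}M/2$. Lemmas 3 and 4, with $\delta\to0$, give $\gamma(2,3)\ge1+1/\sqrt3$.

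*Step 4: upper bound on $\gamma(2,3)$.* By the proof of Proposition 1, the measurement in Lemma 1(1) can be taken to have at most four outcomes. Write it as in Step 3. If $V(3)=0$, then $Q(2)=0$ by Step 2. Otherwise define $h_i\ge-1$ by $w(E_i)=\pi_i(1+h_i)V(3)$. We must show that $\sum_i\pi_ih_i\le1/\sqrt3$.

For $t\in[0,1]$, divide $tE_i/\pi_i$ and $(1-t)E_j/\pi_j$ by the largest eigenvalue of their sum, and apply Lemma 1(2). This gives

$$th_i+(1-t)h_j\le|tn_i+(1-t)n_j|.$$

In particular $h_i=\cos\beta_i$ for some $\beta_i\in[0,\pi]$. By the minimax theorem, some $y$ with $|y|\le1$ has $y\cdot n_i\ge h_i$ and $y\cdot n_j\ge h_j$. Adding a vector orthogonal to $n_i$ and $n_j$, we may take $|y|=1$. The angle $\varphi_{ij}$ between $n_i$ and $n_j$ therefore satisfies $\varphi_{ij}\le\beta_i+\beta_j$.

Among vectors $0\le\beta'\le\beta$ that satisfy these inequalities, pick one with the smallest sum, and rename it $\beta$. This can only raise $H:=\sum_i\pi_i\cos\beta_i$. By minimality, each $i$ has a partner $l$, possibly $i$ itself, with $\beta_i+\beta_l=\varphi_{il}$. Let $l$ and $m$ be partners of $i$ and $j$. The triangle inequality along $n_i,-n_l,-n_m,n_j$ gives

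$$\varphi_{ij}\le(\pi-\varphi_{il})+\varphi_{lm}+(\pi-\varphi_{jm})\le2\pi-\beta_i-\beta_j .$$

Hence $\beta_i+\beta_j\in[\varphi_{ij},2\pi-\varphi_{ij}]$, and so $n_i\cdot n_j\ge\cos(\beta_i+\beta_j)$. On the diagonal, $n_i\cdot n_i=\cos2\beta_i+2\sin^2\beta_i$. With $G=\sum_i\pi_i\sin\beta_i$,

$$0=\Bigl|\sum_i\pi_in_i\Bigr|^2\ge H^2-G^2+2\sum_i\pi_i^2\sin^2\beta_i\ge H^2-\frac{G^2}2 .$$

The last step is Cauchy–Schwarz with at most four terms. Since $H^2+G^2\le1$, we conclude that $3H^2\le1$. ∎

### A.6 Entanglement

**Proof of Theorem 2.** Every assisted experiment satisfies $\rho_\omega\preceq\zeta\oplus\dots\oplus\zeta$, and the right side has trace $k$. Lemma 1(3) gives the upper bound.

For the converse, take a prime $D\ge k$. There are orthonormal bases $B_1,\dots,B_k$ of $\mathbb C^D$ such that $|\psi^*\psi'|=D^{-1/2}$ for vectors from different bases (Ivanović, 1981). Let $\mathcal J=\{(j,\psi):\psi\in B_j\}$ and $\kappa=1+m/\sqrt D$. Each state will be a measurement $F=(F_1,\dots,F_k)$ on $\mathbb C^D$. We include two kinds.

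(a) For each $(j,\psi)\in\mathcal J$, include the measurement

$$F_j=\frac{I-\psi\psi^*}{k},\qquad F_l=\frac1k\Bigl(I+\frac{\psi\psi^*}{k-1}\Bigr)\quad(l\ne j).$$

(b) For each $J\subseteq\mathcal J$ with $|J|\le m$, include a measurement $F^J$ with

$$F^J_j\succeq\frac1\kappa\sum_{\psi:(j,\psi)\in J}\psi\psi^*\qquad\text{for all }j.$$

Such a measurement exists. By Gershgorin's theorem, the Gram matrix of the vectors in $J$ has norm at most $\kappa$. The right sides therefore sum to at most $I$, and the remainder can be added to the first outcome.

Let $\Omega$ consist of these measurements and all cyclic shifts of their outcome labels, with the uniform prior. Using a maximally entangled state, the sender produces $\rho_F=(F_1\oplus\dots\oplus F_k)/D$. Cyclic symmetry gives $\bar\rho=I/(kD)$.

Let $E_{j,\psi}$ equal $\psi\psi^*$ in block $j$ and zero elsewhere. These matrices form a rank-one measurement, and the states in (a) supply the kernels required by Lemma 3. The targets satisfy

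$$\frac{\mu_{E_{j,\psi}}(F)}{\mu_0(F)}=k\,\psi^*F_j\psi .$$

Take a Bayes plausible distribution with at most $m$ posteriors, and let $J$ contain one index for each of its targets. At the state $F^J$, each of these targets has likelihood ratio at least $k/\kappa$. The average likelihood ratio is one, so their total probability is at most $\kappa/k$. Thus $C_m\le\kappa/k$. Take $D$ large and apply Lemma 3. ∎

### A.7 Belief-Threshold Games

**Proof of Theorem 3.** Put $p=p_1$, $X_i=p_i\rho_{\omega_i}$ for $i\ge1$, and $X_0=T\bar\rho$. The receiver's payoff is $T^{-1}\sum_{i\ge0}\operatorname{tr}(X_iE_i)-1$. By semidefinite duality (Holevo, 1973b; Yuen, Kennedy and Lax, 1975), a measurement is optimal if and only if some Hermitian $Z$ satisfies

$$Z\succeq X_i\quad\text{and}\quad ZE_i=X_iE_i\qquad\text{for all }i\ge0. \tag{4}$$

For $\theta\le d$, the bound is trivial and attainment follows from (1) and Proposition 1. Assume $\theta>d$.

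*Step 1: reduction to a scalar problem.* For $i\ge1$ we have $X_i^2\preceq pX_i$. So (4) gives

$$\operatorname{tr}(Z^2E_i)=\operatorname{tr}(X_i^2E_i)\le p\operatorname{tr}(ZE_i).$$

Let $z_1,\dots,z_d\ge0$ be the eigenvalues of $Z/p$. Let $f_j\in[0,1]$ be the diagonal entries of $I-E_0$ in a corresponding eigenbasis. Summing the last inequality over $i\ge1$ gives $\sum_jf_jz_j(z_j-1)\le0$. Condition (4) at $i=0$ gives $\sum_jz_j\ge\theta$, and it shows that the default has probability $\theta^{-1}\sum_j(1-f_j)z_j$.

Scale $z$ down until $\sum_jz_j=\theta$. This preserves the quadratic inequality and does not increase the last expression. With $y_j=f_jz_j$, the sender's payoff is therefore at most $\theta^{-1}\sum_jy_j$, where

$$0\le y_j\le z_j,\qquad\sum_jz_j=\theta,\qquad\sum_jy_j(z_j-1)\le0. \tag{5}$$

*Step 2: solving it.* For fixed $z$, maximize $\sum_jy_j$ subject to (5). At an optimal vertex, at most one $y_j$ lies outside $\{0,z_j\}$.

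Suppose some $y_j=0$. Since $\sum_jy_j^2\le\sum_jy_jz_j\le\sum_jy_j$, Cauchy–Schwarz gives $\sum_jy_j\le d-1$.

Otherwise, relabel so that $y_j=z_j$ for $j\ge2$, and put $s=\sum_{j\ge2}z_j$. If $z_1\le1$, then (5) implies $\sum_jz_j^2\le\theta$, which contradicts $\theta>d$. So $b:=z_1-1=\theta-1-s$ is positive, and

$$0\le y_1b\le s-\frac{s^2}{d-1}.$$

It follows that $s\le d-1$, that is, $b\ge\theta-d$. It also follows that $\sum_jy_j\le g(b)$, where

$$g(b):=\frac sb\Bigl(\theta-\frac{ds}{d-1}\Bigr)=\frac1{d-1}\Bigl[d(\theta-1)+(\theta-d)-db-\frac{(\theta-1)(\theta-d)}b\Bigr].$$

The function $g$ is strictly concave, and $g(\theta-d)=d-1$. Its maximizer over $b>0$ is

$$b^*=\sqrt{(\theta-1)(\theta-d)/d},$$

which exceeds $\theta-d$ exactly when $\theta<d+1$. Substituting gives $\max_{b\ge\theta-d}g(b)=\theta q_d(\theta)$. This proves the upper bound. It also shows that $q_d(\theta)>(d-1)/\theta$ for $d<\theta<d+1$.

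*Step 3: the optimal experiment.* Assume $p_1=\dots=p_d$ and $T\le1-1/d$. For $\theta\ge d+1$, the classical value (1) attains the bound. So let $d<\theta<d+1$, and set

$$s=\theta-1-b^*,\qquad z_1=1+b^*,\qquad z_2=\frac s{d-1},\qquad Z=p\operatorname{diag}(z_1,z_2,\dots,z_2).$$

Then $0<z_2<1<z_1$ and $\operatorname{tr}Z=T$. Define $\xi>0$ by $\xi z_1+(1-\xi)z_2=1$. Since $z_1+(d-1)z_2>d$, we have $\xi<1/d$.

Let $e$ be the first coordinate vector, and let $P$ be the projection onto $e^\perp$. Take unit vectors $v_1,\dots,v_d$ forming a regular simplex in $e^\perp$, so that $\sum_iv_i=0$ and $\sum_iv_iv_i^*=\frac d{d-1}P$. Put $\phi_i=\sqrt\xi\,e+\sqrt{1-\xi}\,v_i$. Then

$$\Gamma:=\sum_{i\le d}\phi_i\phi_i^*=d\xi\,ee^*+cP,\qquad c=\frac{d(1-\xi)}{d-1},\qquad d\xi<1<c\le\frac1T .$$

Define

$$X_i=Z^{1/2}\phi_i\phi_i^*Z^{1/2}\quad(1\le i\le d),\qquad X_i=\frac{p_i}{1-dp}\,Z^{1/2}\Bigl(\frac IT-\Gamma\Bigr)Z^{1/2}\quad(i>d).$$

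Each $X_i$ is positive semidefinite with trace $p_i$, so $\rho_{\omega_i}=X_i/p_i$ is an experiment. The $X_i$ sum to $Z/T$, so $X_0=Z$. For $i\le d$, we have $X_i\preceq Z$ because $|\phi_i|=1$. For $i>d$, note that $1-dp>1-T\ge1/d$, and hence $X_i\preceq Z/(\theta(1-dp))\preceq Z$.

*Step 4: the receiver's measurement.* For $1\le i\le d$, let

$$E_i=\frac{pz_2}{c}\,Z^{-1/2}\phi_i\phi_i^*Z^{-1/2}.$$

These matrices sum to $\frac{d\xi z_2}{cz_1}ee^*+P\preceq I$. Give the remainder to $E_0$, and set $E_i=0$ for $i>d$. Condition (4) holds, so this measurement is optimal. Using $1-\xi=b^*/(z_1-z_2)$, the sender obtains

$$\sum_{i=1}^d\operatorname{tr}(\bar\rho E_i)=\frac{dz_2}{c\theta}=\frac{s(z_1-z_2)}{\theta b^*}=\frac{g(b^*)}\theta=q_d(\theta).\qquad∎$$
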